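# Maximal Multiple Robustness in Proximal Causal Inference for Complex Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

**Summary.** Proximal inference about a treatment given on $K+1$ occasions involves outcome bridge functions $H_0,\dots,H_K$ and treatment bridge functions $Q_0,\dots,Q_K$. Ying, Miao, Shi and Tchetgen Tchetgen (2023) obtained root-$n$ inference for a marginal structural mean model (MSMM) under two patterns of correctly specified working models. Later work raised this number to $K+2$. We determine all the patterns that suffice. With the same working models, a single estimator gives valid root-$n$ inference whenever no two neighbours in the list $H_0,Q_0,H_1,Q_1,\dots,H_K,Q_K$ are both misspecified. The number of minimal such patterns grows like $1.75^K$. We assume analytic working models and a known moment bound, but no rank condition on the working models and no smoothness of the misspecified bridge functions. Pilot estimates that converge arbitrarily slowly suffice for efficiency under every one of these patterns. Conversely, if any two neighbours are unrestricted, there are linear working models under which no estimator has any rate of convergence, although all the other models are correct.

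*Keywords:* Proximal causal inference; Marginal structural mean model; Multiple robustness; Semiparametric efficiency; Łojasiewicz inequality.

## 1. Introduction

Analyses of time-varying treatments usually rest on the sequential randomization assumption (SRA), which can fail when the recorded covariates are noisy measurements of the real confounders. Proximal causal inference treats such covariates as proxies and identifies causal effects through confounding bridge functions (Miao et al., 2018; Cui et al., 2024; Tchetgen Tchetgen et al., 2024). These functions solve nested, often ill-posed, integral equations, so in practice they are given parametric working models. In a long study some of the models will be wrong. This paper determines which ones may be.

### 1.1. Longitudinal Proximal Framework

Ying et al. (2023) characterized the influence functions for the parameter of an MSMM and derived a proximal doubly robust (PDR) estimator from them. By their Theorem 4, it is consistent and asymptotically normal if all the outcome bridge models are correct, or if all the treatment bridge models are. Their efficiency guarantee requires both sets to be correct.

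Their models are fitted sequentially: $H_k$ from $H_{k+1}$, and $Q_k$ from $Q_{k-1}$. A wrong outcome model can therefore spoil every earlier outcome fit, and a wrong treatment model every later treatment fit. If only the models for $Q_0$ and $H_K$ are wrong, all $2K+2$ fitted functions may be inconsistent.

We show that this propagation can be avoided. Arrange the bridge functions in the chain

$$H_0,\ Q_0,\ H_1,\ Q_1,\ \dots,\ H_K,\ Q_K .$$

Call a pattern of correct models *admissible* if it contains at least one of every two neighbours in the chain.

### 1.2. Related Literature and Our Contributions

The closest result is that of Gao, Bai and Cui (2025). In our notation, their estimator is consistent if the models for $Q_0,\dots,Q_{k-1},H_k,\dots,H_K$ are correct for some $0\le k\le K+1$. These $K+2$ patterns parallel those of Molina et al. (2017) under SRA, and reappear for proximal path-specific effects in Bai et al. (2026). Under SRA, Luedtke et al. (2017) and Rotnitzky et al. (2017) reach $2^{K+1}$ patterns by modelling each propensity score separately. A treatment bridge function is a cumulative weight, and need not factor in that way.

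The product form of the bias of the PDR estimating function is known (Meza and Singh, 2021; Chernozhukov et al., 2022). For recursive regressions, Chernozhukov et al. observe that the bias vanishes if the *functions* in what we call an admissible pattern equal their true values. Their inference assumes product rates for the fitted functions. Correct *models* do not supply these rates, because the equation defining a correctly modelled function may involve a misspecified one.

We prove three results.

1. No inadmissible pattern guarantees any rate of convergence, even pointwise (Theorem 1).
2. One estimator gives valid root-$n$ Wald inference under all admissible patterns, without knowing which one holds (Theorem 2).
3. With pilot estimates that are merely consistent, the efficiency bound of Ying et al. (2023) is attained under all admissible patterns (Theorem 3).

The numbers of minimal patterns compare as follows. New patterns appear from three occasions onward.

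| Occasions $K+1$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Ying et al. (2023) | 2 | 2 | 2 | 2 | 2 | 2 |
| Gao et al. (2025) | 3 | 4 | 5 | 6 | 7 | 11 |
| This paper (maximal) | 3 | 5 | 9 | 16 | 28 | 265 |

Several ingredients come from earlier work. Fitting nuisance parameters by setting the gradient of a doubly robust score to zero is the idea of Vermeulen and Vansteelandt (2015), used longitudinally by Zhang, Ji and Bradic (2021). Kallus et al. (2021) and Bennett et al. (2022) estimate point-treatment effects without identifying the bridge functions. Our lower bound uses random-sign mixtures as in Robins and Ritov (1997) and Robins et al. (2009), iterated in the manner of Ritov and Bickel (1990). We add a constrained joint fit of the whole chain, its analysis by the Łojasiewicz inequality, and a proxy construction that confines a perturbation to two neighbouring bridge functions.

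Section 2 gives notation and assumptions, and Section 3 recalls identification. Section 4 states the impossibility result and Section 5 the estimators. Section 6 works through an example, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notation

We observe $n$ independent copies of $(\bar X(K),\bar Z(K),\bar W(K),\bar A(K),Y)$, where a bar denotes history. At occasion $k$, $A(k)$ is a binary treatment and $X(k)$ a vector of covariates. The vectors $Z(k)$ and $W(k)$ are treatment- and outcome-inducing proxies of an unmeasured confounder $U(k)$. For a subvector $V$ of $X(0)$, the MSMM is

$$E(Y_{\bar a}\mid V)=g(\bar a,V;\beta_*),\qquad \bar a\in\mathcal A\subset\{0,1\}^{K+1},\quad \beta_*\in\mathbb R^p. \tag{1}$$

We write $\|\cdot\|_r$ for the $L^r$ norm and $C$ for a generic constant. Fitted functions are held fixed inside $E$.

Fix a regime $\bar a$, which we usually suppress. Put $I_k=1\{\bar A(k)=\bar a(k)\}$, $I_{-1}=Q_{-1}=1$ and $H_{K+1}=Y$. The bridge functions $H_k=h_k\{\bar W(k),\bar X(k)\}$ and $Q_k=q_k\{\bar Z(k),\bar X(k)\}$ solve

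$$E\{I_k(H_{k+1}-H_k)\mid \bar Z(k),\bar X(k)\}=0,\qquad E\{I_kQ_k-I_{k-1}Q_{k-1}\mid \bar W(k),\bar X(k)\}=0. \tag{2}$$

Let $N=2K+2$ and number the chain by

$$F_{2k+1}=I_{k-1}H_k,\qquad F_{2k+2}=I_kQ_k .$$

Let $\mathcal L_{2k+1}$ and $\mathcal L_{2k+2}$ be the closed subspaces of $L^2$ consisting of all variables of these respective forms. For $f=(f_1,\dots,f_N)$ with $f_j\in\mathcal L_j$, set

$$f_0=1,\qquad f_{N+1}=Y,\qquad D_j(f)=f_{j+1}-f_{j-1}.$$

Then (2) is equivalent to

$$E\{\varphi D_j(F)\}=0\quad\text{for all }\varphi\in\mathcal L_j,\quad j=1,\dots,N. \tag{3}$$

For an index $d(\bar a,V)\in\mathbb R^p$, the PDR estimating function of Ying et al. (2023) is

$$R(\beta,d,f)=\sum_{\bar a\in\mathcal A}d(\bar a,V)\{\Xi(f_{\bar a})-g(\bar a,V;\beta)\},\qquad \Xi(f)=\sum_{j=0}^N(-1)^jf_jf_{j+1}.$$

In the original notation, $\Xi(F)=H_0+\sum_k I_kQ_k(H_{k+1}-H_k)$.

### 2.2. Assumptions

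The first assumption collects the conditions that we need from Ying et al. (2023).

**Assumption 1 (Sequential proxies).** For every $\bar a\in\mathcal A$, $Y_{\bar a}\in L^2$, and $Y=Y_{\bar a}$ when $I_K=1$. For every $k$:

(a) $\{\bar Z(k),A(k)\}\perp\{\bar W(k),Y_{\bar a}\}\mid I_{k-1}=1,\bar X(k),\bar U(k)$;

(b) $P\{A(k)=a(k)\mid I_{k-1}=1,\bar X(k),\bar U(k)\}>0$ almost surely;

(c) if $\nu$ is a function of $\{\bar U(k),\bar X(k)\}$ with $I_k\nu\in L^2$ and $E\{I_k\nu\mid\bar Z(k),\bar X(k)\}=0$, then $I_k\nu=0$.

For each regime and position $j$, the analyst specifies a working model $\{w_j(\theta_j):\theta_j\in\Theta_j\}$, where $\Theta_j\subset\mathbb R^{p_j}$ is compact. If models share parameters, we give each its own copy, which only enlarges them.

**Assumption 2 (Analytic working models).** For every value of the data, $w_j$ extends holomorphically to a fixed open set $\Omega_j\subset\mathbb C^{p_j}$ containing $\Theta_j$. It belongs to $\mathcal L_j$ at real parameter values, and $\sup_{\Omega_j}|w_j|\in L^8$.

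The linear and exponential models of Ying et al. satisfy this when their regressors are bounded or sub-Gaussian. By Cauchy's estimates, after shrinking $\Omega_j$, the gradient $\dot w_j$ also has an $L^8$ envelope. The parameter $\theta_j$ need not be identified, and may lie on the boundary.

**Assumption 3 (Regular MSMM).**

(a) $Y$ and $d(\bar a,V)$ are in $L^8$.

(b) Model (1) holds, with $\beta_*$ interior to a compact convex set $\mathcal B$. The function $g$ is continuously differentiable in $\beta$, and $\sup_{\mathcal B}(|g|+|\partial_\beta g|)\in L^4$.

(c) The map $\beta\mapsto\sum_{\bar a}E\{d(\bar a,V)g(\bar a,V;\beta)\}$ takes its value at $\beta_*$ nowhere else in $\mathcal B$. Its derivative $\kappa(d)$ at $\beta_*$ is nonsingular.

(d) The variance of $R(\beta_*,d,F)$ is nonsingular for all $L^8$ solutions $F$ of (3).

Finally, fix a known constant $M>0$, which may be as large as desired.

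**Definition 1.** A pattern $S\subset\{1,\dots,N\}$ *holds* for a regime if (3) has a solution $F$ such that

$$F_j=w_j(\theta_j^*)\ \text{ for some }\theta_j^*\in\Theta_j\quad(j\in S),\qquad \|F_j\|_8\le M\quad(j\notin S).$$

It is *admissible* if it contains $j$ or $j+1$ for every $1\le j<N$.

## 3. Proximal Causal Identification

The next lemma is not new. It restates the proximal g-formula (Tchetgen Tchetgen et al., 2024) and the product form of the bias in our notation.

**Lemma 1.** *Suppose that Assumption 1 holds, $Y\in L^8$, and $F$ is an $L^8$ solution of (3). Then $E\{\Xi(F)\mid V\}=E(Y_{\bar a}\mid V)$. For all $f_j\in\mathcal L_j\cap L^8$ and every scalar weight $v=v(V)\in L^8$,*

$$E[v\{\Xi(f)-\Xi(F)\}]=\sum_{j=1}^{N-1}(-1)^jE\{v(f_j-F_j)(f_{j+1}-F_{j+1})\}. \tag{4}$$

## 4. Semiparametric Theory under MSMM

We first show that two unrestricted neighbours defeat every estimator.

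**Theorem 1.** *Fix $K\ge0$ and $1\le j<N$. Take $\mathcal A=\{0,1\}^{K+1}$ and the saturated MSMM with $V$ empty, and let $\psi=E\{Y_{(1,\dots,1)}\}$. There are linear working models, each with at most two parameters, and a class $\mathcal P$ of laws with the following properties.*

*(a) Every law in $\mathcal P$ satisfies Assumptions 1–3 and all the completeness conditions of Ying et al. (2023). The bridge functions are unique and bounded by a common constant. For every regime, all working models outside positions $j$ and $j+1$ are correct.*

*(b) For any estimators $T_n$ and any positive sequence $r_n\to0$, there is a single law $P\in\mathcal P$ such that*

$$P\{|T_n-\psi(P)|>r_n\}>1/3\quad\text{for infinitely many }n.$$

**Remark 1.** The laws in $\mathcal P$ have at most ternary proxies and uniformly invertible proxy matrices, so ill-posedness plays no part. For $K=1$ and $j=2$, the theorem shows that correct models for $H_0$ and $Q_1$ are not enough. Thus the rule "one correct model per occasion", familiar under SRA, does not carry over to these bridge models.

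## 5. Proximal Estimation under MSMM

We keep the PDR estimating equation and change how the bridge functions are fitted. Under an admissible pattern $S$, equation (3) at a position $j\notin S$ involves only correctly modelled functions. We impose these equations as constraints and look for a stationary point of the mean of $d\,\Xi(f)$. The functions at positions outside $S$ are replaced by short series, which act as Lagrange multipliers.

Let $\varphi_{j,1},\varphi_{j,2},\dots$ be fixed functions bounded by one, whose span is dense in $\mathcal L_j\cap L^8$ for the $L^8$ norm. Indicators of rational boxes, multiplied by the appropriate $I_k$, have this property under every law. Put

$$m=\lceil n/\log n\rceil,\qquad J=\lceil\log n\rceil,\qquad \tau=J^4m^{-1/2},\qquad \mathcal S_{j,n}=\Big\{\sum_{l\le J}b_l\varphi_{j,l}:\ |b_l|\le J\Big\}.$$

Let $\mathbb P_m$ average over the first $m$ observations, $\mathbb P'$ over the rest, and $\mathbb P_n$ over all of them.

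**Algorithm 1.**

*Step 1.* For each regime, call $f$ a *candidate* if there is an admissible $S$ such that $f_j=w_j(\theta_j)$ with $\theta_j\in\Theta_j$ for $j\in S$, $f_j\in\mathcal S_{j,n}$ for $j\notin S$, and

$$|\mathbb P_m\{\varphi_{j,l}D_j(f)\}|\le\tau\qquad(j\notin S,\ l\le J), \tag{5}$$

$$|\mathbb P_m\{v\,\dot w_j(\theta_j)D_j(f)\}|\le\tau\qquad(j\in S,\ v\text{ any coordinate of }d(\bar a,V)), \tag{6}$$

$$\mathbb P_m f_j^8\le(2M)^8\qquad(j\notin S). \tag{7}$$

*Step 2.* Let $\hat f$ be a candidate minimizing

$$\Gamma_n(f)=\sum_{j=1}^N\sum_{l\le J}2^{-l}\,|\mathbb P_m\{\varphi_{j,l}D_j(f)\}|.$$

Set $\hat f=0$ if there is no candidate.

*Step 3.* Let $\hat\beta$ minimize $|\mathbb P'R(\beta,d,\hat f)|$ over $\mathcal B$. Put

$$\hat\kappa=-\partial_\beta\mathbb P'R(\hat\beta,d,\hat f),\qquad \hat\Sigma=\mathbb P'\{R(\hat\beta,d,\hat f)R(\hat\beta,d,\hat f)^\top\}.$$

Both criteria are continuous functions on compact parameter sets, so measurable minimizers exist.

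**Theorem 2.** *Suppose that Assumptions 1–3 hold, and that for each regime some admissible pattern holds. The pattern may be unknown and may differ between regimes. Then $\hat\beta-\beta_*=O_p(n^{-1/2})$ and*

$$n^{1/2}\,\hat\Sigma^{-1/2}\hat\kappa\,(\hat\beta-\beta_*)\ \to\ N(0,\mathrm{Id}_p)\quad\text{in distribution}.$$

An inadmissible pattern omits some pair $j,j+1$. For $M$ large, it therefore holds throughout the class $\mathcal P$ of Theorem 1. This gives the following characterization.

**Corollary 1.** *A pattern guarantees the existence of a root-$n$ consistent estimator, for all $M$ and all specifications satisfying Assumptions 1–3, if and only if it is admissible.*

The minimal admissible patterns are the complements of the maximal independent sets of a path on $N$ vertices. Such a set contains exactly one of the first two vertices. Their number therefore satisfies the familiar recursion $a_N=a_{N-2}+a_{N-3}$, with $(a_1,a_2,a_3)=(1,2,2)$. This yields the table in Section 1.2. The growth factor per occasion is $\varrho^2=1.7548\ldots$, where $\varrho$ is the real root of $\varrho^3=\varrho+1$.

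**Remark 2.** Analyticity and the bound $M$ are needed only for the new patterns. Suppose that (2) is uniquely solvable at each stage, as in Ying et al., and that the working models are continuous with $L^2$ envelopes. The equations for $Q_0,\dots,Q_{k-1},H_k,\dots,H_K$ involve no other bridge function. Check whether some parameter value brings their first $J$ sample moments within $\tau$ of zero.

If these models are correct, the check succeeds with probability tending to one, by Chebyshev's inequality. If not, compactness gives finitely many population moments whose largest absolute value is bounded away from zero. The check then fails with probability tending to one. Reporting an earlier estimator when one of its patterns passes, and $\hat\beta$ otherwise, keeps the earlier guarantees under the earlier conditions.

In Theorem 2, $\hat\Sigma$ need not converge. To obtain a fixed influence function, set aside a further $m$ observations and compute pilot estimates $\tilde f$ and $\tilde d$ from them. The index $d$ may now depend on the unknown law. Define

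$$\rho(x,y)=E\min(|x-y|,1),\qquad \rho_m(x,y)=\mathbb P_m\min(|x-y|,1).$$

Let $\chi_1,\chi_2,\dots$ be fixed functions of $V$, bounded by one, with dense span in $L^8(V)$. For each regime, modify Algorithm 1 as follows.

- Candidates are pairs $(f,s)$ with $1\le s\le J$, and (6) is imposed for $v=\chi_1,\dots,\chi_s$.
- Choose $(\hat f,\hat s)$ to minimize $\sum_j\rho_m(f_j,\tilde f_j)+1/s$.
- Consider the functions $v=\sum_{l\le\hat s}b_l\chi_l$ with $|b_l|\le J$ and $\mathbb P_mv^8\le(2M)^8$. Let each coordinate of $\hat d$ be one that is $\rho_m$-closest to the corresponding coordinate of $\tilde d$.

Let $\check\beta$ be the result of Step 3, applied with $(\hat d,\hat f)$ to the remaining $n-2m$ observations.

**Theorem 3.** *Assume the conditions of Theorem 2, with $F$ as in Definition 1, and let the coordinates of $d$ have $L^8$ norm at most $M$. If $\rho(\tilde f_j,F_j)\to0$ and $\rho(\tilde d,d)\to0$ in probability, at any rate, then*

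$$n^{1/2}(\check\beta-\beta_*)=n^{1/2}\kappa(d)^{-1}\mathbb P_nR(\beta_*,d,F)+o_p(1).$$

These are the influence functions in Corollary 1 of Ying et al. (2023). Under the conditions of that corollary, taking $d$ to be their optimal index attains their efficiency bound. It does so under every admissible pattern, whereas their guarantee requires all working models to be correct.

**Remark 3.** Suppose that $F$ is unique and lies in a known set that is compact in the supremum norm. A Hölder ball of any positive exponent on a compact domain is an example. Minimizing $\Gamma_n$ over this set on the pilot sample gives a consistent $\tilde f$, by the usual compactness argument (Newey and Powell, 2003).

## 6. A Three-Occasion Example

The first new pattern is $\{H_0,H_1,Q_1,Q_2\}$. Its mechanism is visible even without proxies. Let the only covariate be $X=X(0)\sim\text{Bernoulli}(1/2)$, and let $P\{A(0)=1\mid X\}=1/(2+X)$. Let $A(1)$ and $A(2)$ be independent fair coins. Let $Y=XA(0)A(1)A(2)$ plus independent standard normal noise, so that $\psi=1/2$.

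For the regime $(1,1,1)$, use constant models for $Q_0$ and $H_2$, both of which are wrong. Use the correct models

$$H_0=b_0X,\qquad H_1=b_1X,\qquad Q_1=2t_1(2+X),\qquad Q_2=4t_2(2+X).$$

The population version of (5) says that $b_0=b_1=b$ and $t_1=t_2=t$. On this set, for any $Q_0$ and $H_2$,

$$E\,\Xi(f)=\{1-(1-b)(1-t)\}/2 .$$

Consider sequential fitting, with test function $1$ for the constant models and $X$ for the others. It gives $H_2=2/5$ and $Q_0=12/5$ in the limit, and then $(b,t)=(2/5,4/5)$. The PDR estimator converges to $11/25$. In contrast, the population version of (6) forces $(b,t)$ to be the stationary point $(1,1)$, which gives the correct value $1/2$.

## 7. Discussion

For a fixed number of occasions, the robustness that bridge working models can guarantee is decided by adjacency in the chain. The propagation of errors along the chain comes from fitting the models sequentially.

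The results have three limitations. First, Theorems 2 and 3 are pointwise in the law, like Theorem 4 of Ying et al. (2023). The exponent in the remainder depends on the law, and we make no claim of uniform coverage. Graham and Rotnitzky (2026) study this distinction and the role of norm bounds such as $M$. Second, Algorithm 1 searches over patterns and solves nonconvex problems, and its constants were chosen for the proofs. We have not studied its computation or its finite-sample behaviour. Third, Theorem 1 is a worst-case statement over working models, and special models may allow more. For example, a model that specifies $H_0$ completely suffices by itself.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

We show by backward induction that

$$E\{I_k(Y_{\bar a}-H_k)\mid\bar Z(k),\bar X(k)\}=0.$$

For $k=K$, this is (2) together with consistency. Assume it at $k$, and put

$$\nu=E\{Y_{\bar a}-H_k\mid I_{k-1}=1,\bar U(k),\bar X(k)\}.$$

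By Assumption 1(a), conditioning further on $\bar Z(k)$ and $A(k)$ does not change $\nu$. Hence $E\{I_k\nu\mid\bar Z(k),\bar X(k)\}=0$. Parts (c) and (b) give $I_{k-1}\nu=0$, so

$$E\{I_{k-1}(Y_{\bar a}-H_k)\mid\bar Z(k),\bar X(k)\}=0.$$

For $k\ge1$, this and (2) give the claim at $k-1$. For $k=0$, it gives $E(Y_{\bar a}\mid V)=E(H_0\mid V)$. The remaining terms of $\Xi(F)$ have mean zero given $V$, by (2).

Now put $\Delta=f-F$, so that $\Delta_0=\Delta_{N+1}=0$. Expanding the products gives

$$\Xi(f)-\Xi(F)=\sum_{j=1}^N(-1)^j\Delta_jD_j(F)+\sum_{j=1}^{N-1}(-1)^j\Delta_j\Delta_{j+1}.$$

Since $v\Delta_j\in\mathcal L_j$, equation (3) yields (4). ∎

### A.2. Proof of Theorem 1

*Step 1: a two-occasion family.* Let $X=X(0)$ be uniform on $[0,1]$. Let $U=U(1)$, $Z=Z(1)$ and $W=W(1)$ take values in $\{-1,0,1\}$. All other covariates, proxies and confounders are constant.

The family is indexed by measurable functions $\pi(x)\in[2/5,3/5]$ and $\mu(x)\in[-1/10,1/10]$, and a number $t\in[-1/10,1/10]$. For $a=a(0)\in\{0,1\}$, set

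$$(\pi_1,\mu_1,t_1)=(\pi,\mu,t),\qquad(\pi_0,\mu_0,t_0)=(1-\pi,0,0),\qquad\alpha_a=\mu_a-t_a/2 .$$

Given $X$, let the probability of $\{\bar A=\bar a,Z=z,U=u\}$ be

$$G_{\bar a}(z,u)=\frac{1+(\alpha_a+z/2)u}{60}\quad(z=\pm1),\qquad G_{\bar a}(0,u)=\ell_a(u)\,\gamma\{a(1)\mid u\},$$

where

$$\ell_a(u)=\frac{\pi_a(1+\mu_au)}3-\frac{1+\alpha_au}{15},\qquad \gamma(1\mid u)=1-\gamma(0\mid u)=\frac{1+u^2}3 .$$

All entries are positive. Summing them gives $P\{A(0)=a,U=u\mid X\}=\pi_a(1+\mu_au)/3$.

The rows $z=\pm1$ of $G_{\bar a}$ span the affine functions of $u$. The row $z=0$ has second difference $\pm2\ell_a(0)/3\ne0$. Thus $G_{\bar a}$ is invertible, and its inverse is uniformly bounded by compactness.

Given all these variables, generate $W$ and $Y\in\{-1,1\}$ with probabilities

$$\tfrac12\{\Lambda(u,w)+y\,\eta_{\bar a}(u,X)/3\},\qquad \Lambda(u,w)=\tfrac16+\tfrac12 1\{w=u\},$$

where $|\eta_{\bar a}|\le1/4$. Then $W$ has the invertible transition matrix $\Lambda$, with $E(W\mid U)=U/2$. The conditional mean of $Y$ is $\eta_{\bar a}$.

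Generate $X$, $A(0)$, $U$, $\{Z,A(1)\}$, $W$ and $Y$ in this order from independent errors. This defines potential outcomes that satisfy Assumption 1(a,b). Invertibility of $G_{\bar a}$ and $\Lambda$ gives completeness in both directions between any two of $Z,U,W$, and hence uniqueness of the bridge functions.

Direct calculation gives

$$\sum_z10(z^2+t_az)\,G_{\bar a}(z,u)=(1+\mu_au)/3 . \tag{8}$$

Therefore $Q_0=1/\pi_a(X)$ and $Q_1=10(Z^2+t_aZ)$. We use two choices of $\eta$.

- *Case I.* Take $\eta_{\bar a}=u/4$. Then $H_1=W/2$ and $H_0=\mu_a(X)/6$. The functions $H_1$ and $Q_1$ lie in fixed linear models, and $\psi=\int\mu/6$.
- *Case II.* Let $\eta_{\bar a}$ solve $\sum_uG_{\bar a}(z,u)\eta_{\bar a}(u,X)=\omega z$ for $z=-1,0,1$. Here $\omega>0$ is a fixed constant small enough that $|\eta_{\bar a}|\le1/4$. Then $H_1=\Lambda^{-1}\eta_{\bar a}$ is bounded, and (8) gives $H_0=20\omega t_a$. The functions $H_0$ and $Q_1$ lie in fixed linear models, and $\psi=20\omega t$.

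The conditional probability of the observed values $(\bar a,z,w,y)$ given $X$ is

$$\tfrac12\sum_uG_{\bar a}(z,u)\Lambda(u,w)+\tfrac y6\sum_uG_{\bar a}(z,u)\eta_{\bar a}(u,X).$$

In both cases this is a fixed affine function of $(\pi,\pi\mu,\alpha_1)$.

*Step 2: a hidden perturbation.* Split $[0,1]$ into $B$ equal cells and attach an independent random sign to each. Let $\sigma(x)$ equal that sign on the left half of the cell and its negative on the right half. For small $\epsilon>0$, put

$$\pi'=\pi(1+\sigma\epsilon),\qquad \mu'=\mu-\sigma\epsilon+\epsilon^2,\qquad t'=t+2\epsilon^2 . \tag{9}$$

Since $\int\sigma=0$, this raises $\psi$ by exactly $c\epsilon^2$, with $c=1/6$ in Case I and $c=40\omega$ in Case II. It moves the observed law by at most $C_0\epsilon$ in total variation, for a fixed $C_0$.

At each $x$, the average of $(\pi',\pi'\mu',\alpha_1')$ over $\sigma(x)=\pm1$ equals $(\pi,\pi\mu,\alpha_1)$. If $X_1,\dots,X_n$ fall in distinct cells, their signs are independent. The mixture of the perturbed $n$-sample laws therefore agrees with the original law on that event. The complement of the event has probability at most $n^2/(2B)$. Taking $B=6n^2$, we conclude that for any event there is a choice of signs that lowers its probability by at most $1/12$.

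*Step 3: iteration.* Suppose that (b) fails. Then every law in the family satisfies $P(|T_n-\psi|\le r_n)\ge2/3$ for all large $n$.

Start from $P_0$ with $(\pi,\mu,t)=(1/2,0,0)$, and set $n_0=1$. Given $P_{i-1}$ and $n_{i-1}$, put

$$\epsilon_i=2^{-i}\min\{1/20,\ 1/(12C_0n_{i-1})\}.$$

Choose $n_i>n_{i-1}$ such that $2r_{n_i}<c\epsilon_i^2$ and the event

$$\mathcal E_i=\{|T_{n_i}-\psi(P_{i-1})|\le r_{n_i}\}$$

has $P_{i-1}$-probability at least $2/3$. By Step 2, some perturbation $P_i$ of size $\epsilon_i$ has $P_i(\mathcal E_i)\ge7/12$.

Since $\sum_i\epsilon_i\le1/20$, the parameters stay in their ranges. They converge uniformly to those of a law $P_\infty$ in the family. Moreover,

$$P_\infty(\mathcal E_i)\ge 7/12-n_i\sum_{l>i}C_0\epsilon_l\ge1/2,\qquad \psi(P_\infty)-\psi(P_{i-1})\ge c\epsilon_i^2>2r_{n_i}.$$

Under $P_\infty$, the error thus exceeds $r_{n_i}$ with probability at least $1/2$ for every $i$. This is a contradiction.

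*Step 4: general $K$ and $j$.* Suppose first that $j=2k+1$ or $j=2k+2$, with $k<K$. Place Case I or Case II, respectively, at occasions $k$ and $k+1$. Let all other treatments be independent fair coins with no effect. Write $Y^\circ$ for the binary outcome above, and let the final outcome be $Y^\circ+\zeta$, where $\zeta$ is an independent random sign. If $k+2\le K$, set $X(k+2)=Y^\circ$. All other variables are constant.

The bridge functions are then as follows.

- For $i<k$, both $H_i$ and $Q_i$ are constant.
- The functions $H_k$ and $H_{k+1}$ are as in Step 1, and $Q_k=2^k/\pi_a(X)$.
- For $i\ge k+1$, $Q_i$ is a fixed multiple of $Z^2+t_aZ$.
- For $i\ge k+2$, $H_i=X(k+2)$.

So all bridge functions outside positions $j$ and $j+1$ lie in fixed linear models with bounded coefficients.

The conditional independences persist after conditioning on $Y^\circ=y$. So does completeness. The matrix $G_{\bar a}$ is only multiplied by a positive diagonal matrix. The matrix $\Lambda$ is replaced by $\frac12\mathrm{Id}+b\mathbf 1^\top$ for a positive vector $b$, which is invertible.

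For $j=2K+1$, place the first occasion of Case I at time $K$, pad as before, and discard $U,Z,W$ and the second treatment. That treatment has no effect in Case I, so $\psi$ is unchanged, and no unmeasured confounding remains.

In each construction, $\zeta$ contributes the term $\zeta I_KQ_K$ to $\Xi(F_{\bar a})$. These terms are nonzero, have disjoint supports across regimes, and are orthogonal to the remaining terms. Hence Assumption 3(d) holds when $d$ is the vector of regime indicators. The other parts of Assumptions 2 and 3 are immediate. The observed law is still affine in $(\pi,\pi\mu,\alpha_1)$, so Steps 2 and 3 apply unchanged. ∎

### A.3. Two Auxiliary Lemmas

We use two classical facts.

- The ring of germs of holomorphic functions at a point of $\mathbb C^r$ is Noetherian (Hörmander, 1990, Section 6.3).
- If $L$ is real analytic near $x_0$ and $L(x_0)=0$, there are $C,\delta>0$ such that $|L|\le C|\nabla L|^{1+\delta}$ near $x_0$ (Łojasiewicz, 1965).

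The first lemma extends the second fact to a Lagrangian with infinitely many constraints. It takes the place of a rank condition. The opening step of its proof is a version of the classical theorem on division with bounds.

**Lemma 2.** *Let $\mathcal H$ be a real Hilbert space in which $e_1,e_2,\dots$ have dense span. Let $u$ and $c_\lambda$, $\lambda\in\mathcal H$, be holomorphic on a complex ball centred at a real point $\theta^\circ$. Suppose that they are real at real points and vanish at $\theta^\circ$, that $\lambda\mapsto c_\lambda$ is linear, and that $\sup|c_\lambda|\le C\|\lambda\|$.*

*For each $T<\infty$ there are $l_0$, $C$ and $\delta>0$ with the following property. Put $e(\theta)=\max_{l\le l_0}|c_{e_l}(\theta)|$. For all real $\theta$ in a neighbourhood of $\theta^\circ$ and all $\|\lambda\|\le T$,*

$$|c_\lambda(\theta)|\le Ce(\theta), \tag{10}$$

$$|u(\theta)+c_\lambda(\theta)|\le C\{|\nabla(u+c_\lambda)(\theta)|+e(\theta)\}^{1+\delta}. \tag{11}$$

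*Proof.* By the Noetherian property, the ideal generated by the germs $c_\lambda$ is generated by finitely many of them. Write $\mathbf c=(c_{\lambda_1},\dots,c_{\lambda_s})$ for these.

For large integers $i$, let $\mathcal H_i$ be the set of $\lambda$ such that $c_\lambda=a^\top\mathbf c$ on the ball of radius $1/i$, for some holomorphic $a$ with $|a|\le i$. These sets are convex and symmetric, and they cover $\mathcal H$. They are closed by Montel's theorem. By Baire's theorem, one of them contains a ball about the origin. Hence, on one fixed ball about $\theta^\circ$,

$$c_\lambda=a_\lambda^\top\mathbf c,\qquad |a_\lambda|\le C_1\|\lambda\|\qquad\text{for all }\lambda .$$

On the ball of half the radius, Cauchy's estimates give $|\nabla a_\lambda|\le C\|\lambda\|$. From now on $\theta$ is real, and we replace $a_\lambda$ by its real part.

Choose $\lambda_i'$ in the span of the $e_l$ with $\sum_i\|\lambda_i-\lambda_i'\|\le1/(2C_1)$. Then

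$$|\mathbf c|\le\sum_i|c_{\lambda_i'}|+|\mathbf c|/2 .$$

Thus $|\mathbf c|\le Ce(\theta)$ for a suitable $l_0$, which proves (10).

The analytic function $L(\theta,b)=u(\theta)+b^\top\mathbf c(\theta)$ vanishes on the compact set $\{\theta^\circ\}\times\{|b|\le C_1T\}$. Cover this set by finitely many neighbourhoods on which the Łojasiewicz inequality holds and $\nabla L$ is bounded. Taking the smallest $\delta$ gives $|L|\le C|\nabla L|^{1+\delta}$ for $\theta$ near $\theta^\circ$ and $|b|\le C_1T$.

At $b=a_\lambda(\theta)$ we have

$$L=u+c_\lambda,\qquad\nabla_bL=\mathbf c,\qquad\nabla_\theta L=\nabla(u+c_\lambda)-(\nabla a_\lambda)^\top\mathbf c .$$

Together with $|\mathbf c|\le Ce(\theta)$, this gives (11). ∎

Define the population criterion

$$\Gamma(f)=\sum_j\sum_{l\ge1}2^{-l}|E\{\varphi_{j,l}D_j(f)\}|.$$

It vanishes exactly at the solutions of (3). By dominated convergence, it is continuous along weakly convergent sequences in $L^8$.

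**Lemma 3.** *Assume the conditions of Theorem 2.*

*(a) Consider all $f$ of the parametric and series form in Step 1. Uniformly over these $f$, the averages in (5) and (6) differ from their expectations by $o_p(\tau)$. This also holds uniformly over the weights $\chi_1,\dots,\chi_J$. The corresponding error in (7), and $|\Gamma_n-\Gamma|$, are uniformly $o_p(1)$.*

*(b) Let the admissible pattern $S$ hold with solution $F$, and fix finitely many weights $v\in L^8(V)$. There are nonrandom $f^n\to F$ in $L^8$ that are candidates for these weights with probability tending to one.*

*Proof.* (a) Let $\xi_\theta$ be holomorphic on a bounded complex neighbourhood $\Omega$ of a compact set $\Theta$, with an $L^2$ envelope. The sub-mean-value inequality gives

$$E\sup_\Theta|(\mathbb P_m-E)\xi_\theta|^2\le C\int_\Omega E|(\mathbb P_m-E)\xi_\theta|^2\,d\theta\le C/m .$$

Expand each series in its basis. Every average then becomes a linear combination of averages of such functions, and by Hölder's inequality they have a common envelope.

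For (5), (6) and $\Gamma_n$, there are $O(J^2)$ functions, with coefficients at most $J$. The error is therefore $O_p(J^3m^{-1/2})=o_p(\tau)$. For (7), it is $O_p(J^{16}m^{-1/2})$. The terms of $\Gamma$ with $l>J$ contribute $O(J^22^{-J})$.

(b) Put $f_j^n=F_j$ for $j\in S$. For $j\notin S$, let $\ell$ be the finite vector of continuous linear functionals

$$\varphi\mapsto E\{v\,\dot w_i(\theta_i^*)\varphi\},\qquad i\in\{j-1,j+1\}\cap S.$$

The span $\mathcal D$ of the $\varphi_{j,l}$ is dense, and $\ell$ has finite-dimensional range. Hence $\ell(\mathcal D)$ is the whole range, and $\ell$ has a linear right inverse $\iota$ with values in $\mathcal D$.

Take $\varphi^n\in\mathcal D$ converging to $F_j$, and put

$$f_j^n=\varphi^n+\iota\,\ell(F_j-\varphi^n).$$

Then $f_j^n\to F_j$ and $\ell(f_j^n)=\ell(F_j)$. By repeating terms of the sequence, we may assume that $f_j^n\in\mathcal S_{j,n}$ for large $n$.

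At $f^n$, the expectations in (5) and (6) equal those at $F$. They vanish by (3), since $v\dot w_i(\theta_i^*)$ has coordinates in $\mathcal L_i$. Also $\limsup\|f_j^n\|_8\le M$ for $j\notin S$. Part (a) completes the proof. ∎

### A.4. Proof of Theorem 2

*Step 1: reduction to nonrandom sequences.* By Lemma 3, candidates exist with probability tending to one, and $\Gamma(\hat f)=o_p(1)$. Choose $\gamma_n\to0$ slowly enough. With probability tending to one, $\hat f$ lies in the nonrandom set $\mathcal G_n$ of those $f$ that, for every regime,

- have the form in Step 1 of the algorithm for an admissible $S$, with $\|f_j\|_8\le3M$ for $j\notin S$;
- satisfy (5) and (6) with $E$ in place of $\mathbb P_m$ and $2\tau$ in place of $\tau$;
- satisfy $\Gamma(f)\le\gamma_n$.

Write $R(f)=R(\beta_*,d,f)$. We claim that

$$\sup_{\mathcal G_n}|ER(f)|=o(n^{-1/2}),\qquad \liminf_n\ \inf_{\mathcal G_n}\lambda_{\min}[E\{R(f)R(f)^\top\}]>0 . \tag{12}$$

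It suffices to take arbitrary $f^n\in\mathcal G_n$ along an arbitrary subsequence, and to verify both statements along a further subsequence.

We may thus assume, for each regime, that $S$ is fixed, that $\theta^n=(\theta^n_j)_{j\in S}\to\theta^\circ$, and that $f_j^n$ converges weakly in $L^8$ for $j\notin S$. For $j\in S$, the convergence is strong by dominated convergence. Call the limit $F^\circ$. Since $\Gamma(F^\circ)=0$, it solves (3). Lemma 1 and (1) then give $ER(F^\circ)=0$.

*Step 2: bias.* Fix a regime and a coordinate $v$ of $d$. Put $\Delta_j(\theta)=w_j(\theta_j)-F_j^\circ$ for $j\in S$, and $\Delta_0=\Delta_{N+1}=0$. Let $\mathcal H=\bigoplus_{j\notin S}\mathcal L_j$, and define

$$u_v(\theta)=\sum_{j:\ j,\,j+1\in S}(-1)^jE\{v\Delta_j(\theta)\Delta_{j+1}(\theta)\},\qquad c_\lambda(\theta)=\sum_{j\notin S}E[\lambda_j\{\Delta_{j+1}(\theta)-\Delta_{j-1}(\theta)\}].$$

Admissibility makes $c_\lambda$ well defined, because the neighbours of any $j\notin S$ lie in $S\cup\{0,N+1\}$. By Assumption 2 and dominated convergence, these functions satisfy the hypotheses of Lemma 2. For the $e_l$ we take the functions $\varphi_{j,l}$, $j\notin S$.

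Put $\lambda^n_j=(-1)^jv(f_j^n-F_j^\circ)$ for $j\notin S$. This sequence is bounded in $\mathcal H$. Let $f^n(\theta)$ denote $f^n$ with its parametric coordinates evaluated at $\theta$. No pair of neighbours has both members outside $S$, so (4) becomes

$$E[v\{\Xi(f^n(\theta))-\Xi(F^\circ)\}]=u_v(\theta)+c_{\lambda^n}(\theta) \tag{13}$$

for all real $\theta$ near $\theta^\circ$.

At $\theta^n$, the gradient of the left side with respect to $\theta_j$ is

$$(-1)^jE\{v\,\dot w_j(\theta^n_j)D_j(f^n)\}.$$

This is $O(\tau)$ by the population form of (6). Since $F^\circ$ solves (3), each $c_{e_l}(\theta^n)$ is one of the expectations $E\{\varphi_{j,l'}D_j(f^n)\}$ with $j\notin S$. As $l_0$ is fixed and $J\to\infty$, the population form of (5) gives $e(\theta^n)=O(\tau)$.

By (11), the value of (13) at $\theta^n$ is $O(\tau^{1+\delta})$. Since $\tau=O\{n^{-1/2}(\log n)^{9/2}\}$, this is $o(n^{-1/2})$. Summing over regimes proves the first part of (12).

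*Step 3: variance.* In each product $f_j^nf_{j+1}^n$, one factor converges strongly in $L^8$ and the other at least weakly. Hence $R(f^n)\to R(F^\circ)$ weakly in $L^2$. For unit vectors $x_n\to x$, weak lower semicontinuity and Assumption 3(d) give

$$\liminf E\{x_n^\top R(f^n)\}^2\ge E\{x^\top R(F^\circ)\}^2>0 .$$

This proves the second part of (12).

*Step 4: conclusion.* By Hölder's inequality, $R(f)$ is bounded in $L^{8/3}$, uniformly over $\mathcal G_n$ and $n$. Condition on the first $m$ observations, and put $\Sigma_n=E\{R(\hat f)R(\hat f)^\top\}$. By (12) and Lyapunov's theorem,

$$n^{1/2}\Sigma_n^{-1/2}\mathbb P'R(\hat f)\to N(0,\mathrm{Id}_p).$$

The same moment bound gives $\mathbb P'\{R(\hat f)R(\hat f)^\top\}-\Sigma_n=o_p(1)$.

The difference $R(\beta,d,\hat f)-R(\hat f)$ does not involve $\hat f$. Assumption 3 and the uniform law of large numbers therefore give $\hat\beta\to\beta_*$ and $\hat\kappa\to\kappa(d)$ in probability. An interior minimizer of the norm at which the Jacobian is nonsingular is a root. A mean value expansion now gives

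$$\{\kappa(d)+o_p(1)\}(\hat\beta-\beta_*)=\mathbb P'R(\hat f).$$

Finally, Assumption 3(a,b) gives $\hat\Sigma-\Sigma_n=o_p(1)$. Both assertions follow. ∎

### A.5. Proof of Theorem 3

*Step 1: consistency of the fitted functions.* Condition on the pilots. The integrand of $\rho_m$ is bounded and 1-Lipschitz. The series classes have supremum-norm $\epsilon$-nets whose size has logarithm $O\{J\log(J/\epsilon)\}=o(m)$. The working models have finite $L^1$ bracketing numbers. Hoeffding's inequality and a union bound therefore give $\rho_m-\rho=o_p(1)$, uniformly over all the comparisons in the algorithm.

For fixed $s$, apply Lemma 3(b) with the weights $\chi_1,\dots,\chi_s$. It shows that the minimum of the criterion is at most $1/s+o_p(1)$. Hence $\hat s\to\infty$ and $\rho(\hat f_j,F_j)\to0$ in probability. Density of the span of the $\chi_l$ then gives $\rho(\hat d,d)\to0$. These functions are bounded in $L^8$ with probability tending to one, so they converge in $L^7$, in probability.

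*Step 2: bias.* As in Section A.4, it suffices to treat nonrandom sequences $(f^n,s_n,d^n)$ with these convergence properties that satisfy the population constraints. We may again assume that $S$ is fixed and $\theta^n\to\theta^\circ$. Now $F^\circ=F$.

For each fixed $l$, eventually $l\le s_n$. Step 2 of Section A.4 then applies with $v=\chi_l$, and shows that (13) is $O(\tau)$ at $\theta^n$. By (10), its second term is also $O(\tau)$. Therefore

$$u_{\chi_l}(\theta^n)=O(\tau)\quad\text{for each fixed }l. \tag{14}$$

Apply Lemma 2 again, now with $u=0$, the Hilbert space $\mathcal H\oplus L^2(V)$, and the bounded linear map $(\lambda,v)\mapsto c_\lambda+u_v$. Take the $\varphi_{j,l}$ together with the $\chi_l$ as the spanning sequence. By (5) and (14), $e(\theta^n)=O(\tau)$.

A coordinate $v^n$ of $d^n$ is a combination of $\chi_1,\dots,\chi_{s_n}$ with coefficients at most $J$. By (6), the gradient of (13) for the weight $v^n$ is $O(J^2\tau)$ at $\theta^n$. The corresponding pairs $(\lambda^n,v^n)$ are bounded. Thus (11) bounds the bias by $O\{(J^2\tau)^{1+\delta}\}=o(n^{-1/2})$.

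By Lemma 1 and (1), $ER(\beta_*,d^n,F)=0$. We conclude that

$$ER(\beta_*,\hat d,\hat f)=o_p(n^{-1/2}).$$

*Step 3: expansion.* Convergence in $L^7$ and Hölder's inequality give

$$\|R(\beta_*,\hat d,\hat f)-R(\beta_*,d,F)\|_2=o_p(1).$$

By the conditional Chebyshev inequality, and because $m=o(n)$,

$$\mathbb P'R(\beta_*,\hat d,\hat f)=\mathbb P_nR(\beta_*,d,F)+o_p(n^{-1/2}).$$

Replacing $d$ by $\hat d$ changes the averages of $dg$ and $d\,\partial_\beta g^\top$ by $o_p(1)$, uniformly on $\mathcal B$. The consistency and mean value arguments at the end of Section A.4 therefore apply, and give the stated expansion. ∎
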